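\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\Luk}{\textup{\textsf{\L}}}
\newcommand{\LLuk}{\mathcal{L}_{\Luk}}
\newcommand{\Pt}{\mathsf{P}}
\newcommand{\np}{\mathsf{NP}}
\newcommand{\DP}{\mathsf{DP}}
\newcommand{\Sig}{\Sigma^{\mathsf{P}}_2}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hy}{\mathsf{H}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\ch}{\mathsf{ch}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{convention}{Convention}

\title{Structural Complexity of Abduction in Łukasiewicz Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
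\maketitle

\begin{abstract}
We study abduction in infinitely-valued Łukasiewicz logic~$\Luk$, with interval literals as hypotheses, when the primal graph of the problem is restricted. This graph links variables that occur together in a formula of the theory or in the observation. Classical abduction is polynomial on graphs of bounded treewidth. We show that in~$\Luk$, solution existence is $\Sig$-complete already on \emph{paths}, even if the theory consists of copies of one fixed two-variable formula and all boundary values are multiples of $1/27$. We then classify solution recognition and existence over every minor-closed class of graphs, for the full language and for the simple clause, interval clause, and cover-free fragments (with boundary values in binary). Solution existence is always in $\Pt$, $\np$-complete, or $\Sig$-complete. The case depends only on which of four families the class contains: paths, stars, grids, and chains of triangles.
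\end{abstract}

\section{Introduction}\label{sec:intro}
To explain an observation $\chi$ from a theory $\Gamma$ is to find hypotheses that are consistent with $\Gamma$ and entail $\chi$ together with it. In classical propositional logic, deciding whether such an explanation exists is $\Sig$-complete \citep{EG95}. There are two standard ways to make the task easier. One can restrict the \emph{language}, e.g., to Horn clauses. Or one can restrict the \emph{structure}, that is, the way in which formulas share variables. In particular, classical abduction is polynomial when the graph of the problem has bounded treewidth \citep{GPW10}.

The second restriction looks natural in contexts with truth degrees. A theory that describes the load of a lift floor by floor, or the pressure along a pipe, only relates neighbouring quantities. Its graph is thus a path or close to one. We ask how much such a simple structure helps.

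\paragraph{Abduction in Fuzzy Logic}
Early work on fuzzy abduction explained observations by assigning exact values to variables \citep{YM95,V99}. \citet{IK25} proposed to use conjunctions of \emph{interval literals}, such as $p\geq\frac14$, instead. They proved that solution existence is $\Sig$-complete for the full language of~$\Luk$ and for theories made of interval clauses. It is $\np$-complete for theories made of simple clauses or of cover-free interval clauses. None of the complexities they determined exceeds its classical counterpart. \citet{FIK26} carried the framework over to a fuzzy probabilistic logic. The fragments in these papers are defined by restricting the language. To our knowledge, structural restrictions on abduction in~$\Luk$ have not been classified.

\paragraph{Structure and Arithmetic}
Constraints over explicitly listed finite domains are tractable on bounded treewidth \citep{F90}. For arithmetic constraints, this can fail. Integer programming with small coefficients is hard on bounded treewidth and tractable on bounded treedepth \citep{GO18}. \citet{B25} showed that it is $\np$-hard even if each variable occurs in at most two consecutive constraints and the matrix entries are at most~$8$ in absolute value. They use two coprime bases to carry a number and a flag along the path. Their variables are integers with exponentially large bounds, and their constraints may contain more than two variables. Over the reals, \citet{BBGP18} reduced Subset Sum to bounded-time reachability for two-dimensional piecewise affine maps, with the map being part of the input. These are the closest precedents that we know for our construction on paths. It has one real variable per step and a transition relation that does not depend on the input.

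\paragraph{Contributions}
Our contribution is threefold.

First, we construct a Łukasiewicz formula $\varphi(p,p')$ such that solution existence is $\Sig$-complete for the theories $\{\varphi(p_0,p_1),\ldots,\varphi(p_{\ell-1},p_\ell)\}$ and the observation~$p_\ell$ (Theorem~\ref{thm:path}). The hypotheses only use multiples of $1/27$. Thus, the general upper bound of \citet{IK25} is attained on problems whose classical analogues are polynomial.

Second, we classify solution recognition and existence in all four languages over every minor-closed class of primal graphs (Theorem~\ref{thm:main}). Here, the observation contributes to the graph, and boundary values are written in binary. Simple clauses have their own tractability border. We obtain it from a Helly-type bound: unless the graph has a path running through many triangles, every solution contains a short one.

Third, we show that these results leave little room for improvement. Under the Exponential Time Hypothesis, the exponents of our two main algorithms must grow exponentially with the graph parameters (Theorem~\ref{thm:eth}). Furthermore, the clause fragments become polynomial once the treewidth and the common denominator of the boundary values are fixed and the observation is an interval term (Theorem~\ref{thm:resolution}).

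\paragraph{Plan of the Paper}
Section~\ref{sec:luk} recalls abduction in~$\Luk$. Section~\ref{sec:graphs} introduces primal graphs and states the classification. We prove it in Sections~\ref{sec:full} and~\ref{sec:clauses}, which deal with the full language and with the clause fragments. Section~\ref{sec:sharp} discusses sharpness, and Section~\ref{sec:conclusion} lists open questions.

\section{Łukasiewicz Logic and Abduction}\label{sec:luk}
The notions in this section are those of \citet{IK25}. The language $\LLuk$ is built from propositional variables with $\neg$, $\odot$, $\oplus$, and $\to$. We write $\phi\leftrightarrow\psi$ for $(\phi\to\psi)\odot(\psi\to\phi)$. An \emph{interval literal} has the form $p\lozenge c$, where $\lozenge\in\{\leq,<,\geq,>\}$ and the \emph{boundary value} $c\in[0,1]$ is rational. Negations of interval literals can be rewritten in this form. The \emph{full language} is $\LLuk$ with interval literals as additional atoms.

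\begin{definition}[Semantics]
A \emph{valuation} $v$ maps variables to $[0,1]$. We set $v(p\lozenge c)=1$ if $v(p)\lozenge c$ and $v(p\lozenge c)=0$ otherwise. Furthermore,
\begin{align*}
v(\neg\phi)&=1-v(\phi), & v(\phi\odot\psi)&=\max(0,v(\phi)+v(\psi)-1),\\
v(\phi\oplus\psi)&=\min(1,v(\phi)+v(\psi)), & v(\phi\to\psi)&=\min(1,1-v(\phi)+v(\psi)).
\end{align*}
We say that $v$ \emph{satisfies} $\phi$ if $v(\phi)=1$. A \emph{model} of $\Gamma$ satisfies all its members. We write $\Gamma\models_{\Luk}\chi$ if all models of $\Gamma$ satisfy~$\chi$. Two formulas are \emph{equivalent} if they have the same models.
\end{definition}

A \emph{simple clause} is a $\oplus$-disjunction, and a \emph{simple term} a $\odot$-conjunction, of variables and negated variables. \emph{Interval clauses} and \emph{interval terms} are formed in the same way from interval literals.

\begin{definition}[Abduction problems and solutions]
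An \emph{abduction problem} is a tuple $\Pb=\langle\Gamma,\chi,\Hy\rangle$. The \emph{theory} $\Gamma$ is a finite set of formulas, the \emph{observation} $\chi$ is a formula, and $\Hy$ is a finite set of interval literals called \emph{hypotheses}.
\begin{itemize}
\item A \emph{solution} is an interval term $\tau$ made of hypotheses s.t.\ $\Gamma\cup\{\tau\}$ has a model and $\Gamma,\tau\models_{\Luk}\chi$.
\item A solution $\tau$ is \emph{proper} if $\tau\not\models_{\Luk}\chi$.
\item A proper solution is \emph{entailment-minimal} if it is equivalent to every proper solution that it entails.
\end{itemize}
\end{definition}

\begin{definition}[Clause fragments]
A problem $\langle\Gamma,\chi,\Hy\rangle$ is
\begin{itemize}
\item a \emph{simple clause} (SC) problem if $\Gamma$ consists of simple clauses and interval terms, and $\chi$ is a simple clause, a simple term, an interval clause, or an interval term;
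\item an \emph{interval clause} (IC) problem if $\Gamma$ consists of interval clauses and $\chi$ is an interval term;
\item a \emph{cover-free} (CF) problem if it is an IC problem whose clauses are given as $\lambda_1\odot\cdots\odot\lambda_k\to\lambda$ or $\lambda_1\odot\cdots\odot\lambda_k\to\bot$, and no two literals over one variable that occur in these implications have a valid $\oplus$-disjunction.
\end{itemize}
\end{definition}

\begin{convention}
Boundary values are fractions written in binary, and $N$ is the size of the input. We admit the empty term, which is always satisfied. \emph{Solution recognition} asks whether a given term solves a given problem. \emph{Solution existence} asks whether a given problem has a solution.
\end{convention}

We will use the following upper bounds \citep[Theorems~1, 5, 8, 10, 15, and~16]{IK25}.

\begin{proposition}\label{prop:upper}
Solution recognition is in $\DP$, and (proper) solution existence is in $\Sig$. For SC and CF problems, (proper) solution recognition is in $\Pt$, and (proper) solution existence is in $\np$.
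\end{proposition}

Two of our reductions start from classical abduction. A \emph{basic problem} $\langle\Delta,q,X\rangle$ consists of a CNF~$\Delta$, one of its variables~$q$, and a set $X\not\ni q$ of its variables. A solution is a set of literals over $X$ that is classically consistent with $\Delta$ and entails $q$ together with it. The problem is \emph{total} if every assignment to $X$ extends to a model of~$\Delta$. The next statement is standard \citep[cf.][]{EG95}.

\begin{proposition}\label{prop:basic}
Solution existence for total basic problems is $\Sig$-hard. It is $\DP$-hard to decide whether the empty set solves a basic problem.
\end{proposition}
\begin{proof}
Given $\exists X\forall Y\psi$, let $\Delta$ be the Tseitin encoding of $q\leftrightarrow\psi$. The problem is total, and it has a solution iff the quantified formula is true. For the second claim, take $\alpha$ and $\beta$ without common variables and encode $\alpha\wedge(q\leftrightarrow\neg\beta)$. The empty set is a solution iff $\alpha$ is satisfiable and $\beta$ is not.
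\end{proof}

\begin{definition}[Simulation]\label{def:sim}
Fix interval literals $\lambda^0_y$ and $\lambda^1_y$ for each variable $y$ of~$\Delta$. A theory $\Gamma$ \emph{simulates} $\Delta$ if every model of $\Gamma$ satisfies exactly one literal $\lambda^b_y$ for each~$y$, and the assignments $y\mapsto b$ obtained from models of $\Gamma$ are precisely the classical models of~$\Delta$.
\end{definition}

In this case, put $\Hy_X=\{\lambda^0_x,\lambda^1_x\mid x\in X\}$. Replacing $x$ with $\lambda^1_x$ and $\neg x$ with $\lambda^0_x$ preserves and reflects both consistency and entailment. Hence, it turns the solutions of $\langle\Delta,q,X\rangle$ into exactly the solutions of $\langle\Gamma,\lambda^1_q,\Hy_X\rangle$.

\section{Primal Graphs}\label{sec:graphs}
We now make the notion of structure precise.

\begin{definition}[Primal graph]
The vertices of the \emph{primal graph} $G(\Pb)$ of $\Pb=\langle\Gamma,\chi,\Hy\rangle$ are the variables of~$\Pb$. Two distinct variables are adjacent if they occur together in a member of $\Gamma\cup\{\chi\}$. We say that $\Pb$ is \emph{over} a class of graphs $\Gc$ if $G(\Pb)\in\Gc$. Algorithms for problems over $\Gc$ may assume that their input has this property.
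\end{definition}

\begin{example}\label{ex:lift}
A goods lift stops at floors $1,\ldots,n$. Let $u_i$ be its load on arrival at floor~$i$, let $x_i$ be the load put in there, and let $w_i$ be the load on departure. Goods may also be taken out. We thus know that $w_i\leq u_i+x_i$ and $u_{i+1}\leq w_i$. This is expressed by the simple clauses
\[
\Gamma^n_{\mathsf{lift}}=\{\neg w_i\oplus u_i\oplus x_i\mid 1\leq i\leq n\}\cup\{\neg u_{i+1}\oplus w_i\mid 1\leq i<n\}.
\]
Their graph consists of $n$ disjoint triangles $\{u_i,x_i,w_i\}$ joined by the edges $w_iu_{i+1}$. We call it the \emph{triangle chain}~$T_n$.
\end{example}

Triangle chains, paths, stars $K_{1,n}$, and rectangular grids turn out to be the only sources of hardness. Recall that a class is \emph{minor-closed} if it is closed under taking subgraphs and contracting edges.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
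Language & $\Sig$-complete & otherwise, $\np$-complete & otherwise\\
 & if $\Gc$ contains & if $\Gc$ contains & \\
\midrule
full & all paths & all stars & in $\Pt$\\
IC & all grids & all paths or all stars & in $\Pt$\\
CF & --- & all paths or all stars & in $\Pt$\\
SC & --- & all triangle chains & in $\Pt$\\
\bottomrule
\end{tabular}
\caption{Solution existence over a minor-closed class $\Gc$. Paths, stars, and triangle chains have treewidth at most~$2$, so classical abduction is polynomial on all three families.}
\label{tab:main}
\end{table}

\begin{theorem}\label{thm:main}
Let $\Gc$ be a minor-closed class of graphs.
\begin{enumerate}
\item The complexity of (proper) solution existence over $\Gc$ is as given in Table~\ref{tab:main}.
\item Solution recognition is $\DP$-complete in the two $\Sig$-complete cases and is in $\Pt$ in all other cases.
\item In the cases of the last column, all entailment-minimal solutions can be listed, up to equivalence, in polynomial time.
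\end{enumerate}
For the full language and for CF problems, it suffices that $\Gc$ is closed under subgraphs.
\end{theorem}

For the upper bounds, we need two graph parameters besides treewidth. The \emph{treedepth} of $G$ is the least $d$ for which there is a rooted forest on the vertices of~$G$, with at most $d$ vertices on each branch, s.t.\ every edge of $G$ joins a vertex to one of its ancestors. The second parameter is designed for simple clauses.

\begin{definition}[Short chords]
A \emph{short chord} of a simple path $v_0v_1\ldots v_s$ in $G$ is an edge of $G$ of the form $v_{i-1}v_{i+1}$. We use $\ch(G)$ to denote the largest number of short chords of a simple path in~$G$.
\end{definition}

\begin{lemma}\label{lem:graphs}
Let $\Gc$ be closed under subgraphs.
\begin{enumerate}
\item If $\Gc$ omits a path, it has bounded treedepth.
\item If $\Gc$ omits a path and a star, the connected components of its members have bounded size.
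\item If $\Gc$ is minor-closed and omits a grid, it has bounded treewidth.
\item If $\Gc$ is minor-closed and omits $T_n$, then $\ch(G)<3n$ for all $G\in\Gc$.
\end{enumerate}
\end{lemma}
\begin{proof}
For Item~1, take a depth-first search forest: its branches are paths of the graph. In Item~2, both the degree and the diameter of each component are bounded. Item~3 is the grid minor theorem \citep{RS86}. For Item~4, suppose that a path has $3n$ short chords, and select every third one. This gives $n$ disjoint triangles $\{v_{i-1},v_i,v_{i+1}\}$. Contracting each segment between consecutive triangles to one edge yields $T_n$ as a minor.
\end{proof}

All cases in the last column of Table~\ref{tab:main} are tractable for the same reason. Say that $\Pb$ is \emph{$k$-short} if every solution has a subterm with at most $k$ literals that is also a solution.

\begin{lemma}\label{lem:short}
Let $k\geq1$ and let $\Pb$ be $k$-short. One can decide (proper) solution existence and list the entailment-minimal solutions up to equivalence using $N^{O(k)}$ steps and calls to (proper) solution recognition.
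\end{lemma}
\begin{proof}
Test all terms with at most $k$ hypotheses; call these terms short. A subterm of a proper solution does not entail~$\chi$. So every proper solution entails a short proper solution. It follows that every entailment-minimal solution is equivalent to a short one. It also follows that a short proper solution is entailment-minimal iff no short proper solution is strictly weaker. Finally, two satisfiable interval terms can be compared variable by variable.
\end{proof}

\section{Abduction in the Full Language}\label{sec:full}
\subsection{Paths}
Given a formula $\varphi(p,p')$, put $\Gamma^\varphi_\ell=\{\varphi(p_j,p_{j+1})\mid 0\leq j<\ell\}$. This theory describes $\ell$ steps of a system whose state is a single truth value.

\begin{theorem}\label{thm:path}
There is a formula $\varphi(p,p')\in\LLuk$ with the following property. For problems $\langle\Gamma^\varphi_\ell,p_\ell,\Hy\rangle$ whose boundary values are multiples of $1/27$, solution recognition is $\DP$-complete and (proper) solution existence is $\Sig$-complete.
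\end{theorem}

The idea is to guess the bits of a classical assignment one by one and to keep a weighted sum of them in the state. The weights have many digits. A fixed formula, however, offers only finitely many affine maps, and there is no second variable in which a weight could be assembled. We overcome this by first contracting the state and then expanding it. The digits used in the contraction come from numeration in base $3/2$ \citep[cf.][]{AFS08}. Put $f_d(z)=(2z+d)/3$ for $d\in\{-1,0,1\}$.

\begin{lemma}\label{lem:digits}
Given an integer $a$ with $|a|<2^n$, one can compute in time polynomial in $n$ digits $d_1,\ldots,d_n\in\{-1,0,1\}$ s.t.\ for all $z\in\mathbb{R}$ and $b\in\{0,1\}$,
\[
(f_{bd_n}\circ\cdots\circ f_{bd_1})(z)=\left(\tfrac23\right)^n\left(z-\tfrac{ba}{2^n}\right).
\]
\end{lemma}
\begin{proof}
Let $e_0=a$. For $t=1,\ldots,n$, choose $d_t$ so that $3$ divides $e_{t-1}+d_t2^{n-t}$, and let $e_t$ be the quotient. Such a digit exists because $2^{n-t}$ is coprime to~$3$. By induction, $|e_t|<(2^{n-t+1}+2^{n-t})/3=2^{n-t}$. Hence $e_n=0$. Moreover, $f_{d_t}(e_{t-1}/2^{n-t+1})=e_t/2^{n-t}$. Thus, for $b=1$, the composition is an affine map with slope $(2/3)^n$ that sends $a/2^n$ to~$0$. The case $b=0$ is immediate.
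\end{proof}

For example, $a=3$ and $n=2$ give $f_{-1}(f_0(z))=\frac49(z-\frac34)$. Two multiplications by $\frac32$ then produce $z-\frac34$.

Let us now define $\varphi$. A \emph{configuration} consists of an instruction $\iota\in\{0,\ldots,6\}$, a bit~$b$, and a register $z\in[-1,1]$. Its \emph{code} is
\[
[\iota,b,z]=\frac{1}{27}\left(4\iota+2b+\frac{z+1}{2}\right).
\]
The fourteen pairs $(\iota,b)$ occupy disjoint closed subintervals of $[0,1]$. So a code determines its configuration. Let $R\subseteq[0,1]^2$ contain the pairs $([\iota,b,z],[\iota',b',z'])$ of codes s.t.\ $\iota\leq5$, $\iota'$ is arbitrary, and the condition below holds.
\begin{center}
\begin{tabular}{cll}
\toprule
$\iota$ & name & condition\\
\midrule
$0$ & $\mathsf{start}$ & $b'=1$ and $z'=0$\\
$1$ & $\mathsf{guess}$ & $z'=z$\\
$3+d$ & $\mathsf{down}_d$, for $d\in\{-1,0,1\}$ & $b'=b$ and $z'=f_{bd}(z)$\\
$5$ & $\mathsf{up}$ & $b'=b$ and $z'=\frac32z$\\
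\bottomrule
\end{tabular}
\end{center}
Instruction $6$ is called $\mathsf{stop}$. For it, $R$ contains the two pairs $([6,b,0],b)$ with $b\in\{0,1\}$. There are no other pairs in~$R$.

The set $R$ is a finite union of closed rational segments and points. It is therefore defined by a disjunction of conjunctions of inequalities $g\geq0$, with each $g$ affine and having integer coefficients. By the theorem of \citet{M51}, every continuous piecewise affine function $[0,1]^2\to[0,1]$ with integer coefficients is given by an $\LLuk$-formula. The function $\min(1,\max(0,1+g))$ is of this kind, and it equals $1$ iff $g\geq0$. Taking minima and maxima, we obtain $\varphi\in\LLuk$ s.t.
\[
v(\varphi(p,p'))=1\quad\text{iff}\quad(v(p),v(p'))\in R.
\]

\begin{lemma}\label{lem:simulate}
Given a CNF $\Delta$ with non-empty clauses and a variable $q$ of~$\Delta$, one can compute in polynomial time a theory $\Gamma^\varphi_\ell$, a set $\Pi$ of interval literals, and literals $\lambda^b_y$ s.t.
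\begin{enumerate}
\item $\Gamma^\varphi_\ell\cup\Pi$ simulates $\Delta$, and its models satisfy $p_\ell$ iff they satisfy $\lambda^1_q$;
\item no valuation satisfies both $\lambda^0_y$ and $\lambda^1_y$;
\item all boundary values are multiples of $1/27$, and $p_\ell$ occurs in none of these literals.
\end{enumerate}
\end{lemma}
\begin{proof}
First, we turn $\Delta$ into one equation, as in the usual reduction to Subset Sum. Take a fresh variable~$y_0$, which will have value~$1$. For the $j$th clause $l_1\vee\cdots\vee l_r$, take fresh variables $s_1,\ldots,s_{r-1}$ and put
\[
E_j=l_1+\cdots+l_r-y_0-s_1-\cdots-s_{r-1},
\]
reading $\neg y$ as $y_0-y$. Consider $0/1$ assignments with $y_0=1$. The clause is true iff $E_j=0$ for some values of the~$s_i$. Also, $|E_j|\leq r$. Let $B$ be an integer exceeding all clause lengths. Then $\sum_jB^jE_j=0$ iff all $E_j$ vanish, since the first non-zero $E_j$ would be divisible by~$B$. Number the variables $y_0,\ldots,y_m$ with $y_m=q$, and write this equation as
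\begin{equation}\label{eq:sum}
a_0y_0+\cdots+a_my_m=0.
\end{equation}
The models of $\Delta$ are exactly the restrictions of its $0/1$ solutions with $y_0=1$.

Next, we write a programme that checks~\eqref{eq:sum}. Take the least $n\geq1$ with $2^n>\sum_i|a_i|$. Let the block $W_i$ be $\mathsf{down}_{d_1}\ldots\mathsf{down}_{d_n}$ followed by $n$ copies of $\mathsf{up}$, where the digits come from Lemma~\ref{lem:digits} for~$a_i$. Put
\begin{align*}
\iota_0\ldots\iota_{\ell-1}&=\mathsf{start}\ W_0\ \mathsf{guess}\ W_1\ \ldots\ \mathsf{guess}\ W_m\ \mathsf{stop},\\
\Pi&=\left\{p_j\geq\tfrac{4\iota_j}{27},\ p_j\leq\tfrac{4\iota_j+3}{27}\ \middle|\ 0\leq j<\ell\right\}.
\end{align*}
If $W_i$ begins at position~$j$, let $\lambda^0_{y_i}$ be $p_j\leq\frac{4\iota_j+1}{27}$ and let $\lambda^1_{y_i}$ be $p_j\geq\frac{4\iota_j+2}{27}$. Items~2 and~3 are now evident.

Let $v$ be a model of $\Gamma^\varphi_\ell\cup\Pi$. For $j<\ell$, the value $v(p_j)$ is the first component of a pair in~$R$. Hence it is a code, and by~$\Pi$, its instruction is~$\iota_j$. Let $b_i$ be the bit at the beginning of~$W_i$. Then $v$ satisfies $\lambda^{b_i}_{y_i}$. At the beginning of~$W_0$, the register is $0$ and $b_0=1$. By Lemma~\ref{lem:digits}, the block $W_i$ keeps the bit and subtracts $a_ib_i/2^n$ from the register. As $\mathsf{stop}$ requires the register to be~$0$, the bits $b_i$ solve~\eqref{eq:sum}. Finally, $v(p_\ell)=b_m$, so $v$ satisfies $p_\ell$ iff it satisfies~$\lambda^1_q$.

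Conversely, let $b_0,\ldots,b_m$ solve~\eqref{eq:sum} with $b_0=1$. Run the programme from $[0,0,0]$ and choose $b_i$ at the $i$th $\mathsf{guess}$. We only need to check that the register stays in $[-1,1]$. After~$W_i$, it equals $z_i=-\sum_{h\leq i}a_hb_h/2^n$, and $|z_i|<1$ by the choice of~$n$. Each $f_d$ maps $[-1,1]$ into itself. During the $\mathsf{up}$ steps of~$W_i$, the register has values $(2/3)^tz_i$ with $0\leq t\leq n$. Since $z_m=0$, the codes of this run, followed by~$b_m$, form a model that satisfies every $\lambda^{b_i}_{y_i}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Membership is given by Proposition~\ref{prop:upper}. For hardness, apply Lemma~\ref{lem:simulate} to a basic problem $\langle\Delta,q,X\rangle$ from Proposition~\ref{prop:basic}. Put $\Pb=\langle\Gamma^\varphi_\ell,p_\ell,\Pi\cup\Hy_X\rangle$. By Item~1 of the lemma, for every term $\sigma$ over~$\Hy_X$,
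\begin{equation}\label{eq:corr}
\textstyle\sigma\odot\bigodot\Pi\text{ solves }\Pb\quad\text{iff}\quad\text{the classical counterpart of }\sigma\text{ solves }\langle\Delta,q,X\rangle.
\end{equation}
Taking the empty $\sigma$ shows that recognition is $\DP$-hard.

Now let the basic problem be total. If it has a solution, then so does~$\Pb$ by~\eqref{eq:corr}. Conversely, let $\tau$ solve~$\Pb$, and let $\sigma$ consist of its literals from~$\Hy_X$. As $\tau$ is satisfiable, $\sigma$ contains no pair $\lambda^0_x,\lambda^1_x$. By totality, $\Gamma^\varphi_\ell\cup\Pi\cup\{\sigma\}$ has a model. This set entails~$\tau$, and hence it entails~$p_\ell$. By~\eqref{eq:corr}, the basic problem has a solution. All solutions of $\Pb$ are proper because $p_\ell$ does not occur in the hypotheses.
\end{proof}

\subsection{Graphs without Long Paths}
We now show that long paths are needed to make recognition hard. The proof applies the test-point method of \citet{FR75} along the branches of a forest. The length of the formulas is not restricted.

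\begin{theorem}\label{thm:treedepth}
If $G(\Pb)$ has treedepth~$d$, then (proper) solutions of $\Pb$ can be recognised in time $N^{2^{O(d)}}$.
\end{theorem}
\begin{proof}
Consistency, entailment, and properness each reduce to deciding whether some valuation meets a set of \emph{conditions} $v(\phi)=1$ or $v(\phi)<1$. Here, $\phi$ is a member of $\Gamma\cup\{\chi\}$ or a single hypothesis. Compute a forest witnessing the treedepth. This takes time $N^{O(d)}$: try every root in each component and recurse. The variables of a condition form a clique, so they lie on one branch. Attach the condition to the deepest of them. We represent each variable at depth $i\in\{1,\ldots,d\}$ by the coordinate~$x_i$.

We define sets $F_i$ of affine functions of $x_1,\ldots,x_i$. The set $F_d$ contains all functions whose coefficients, including the constant, are integers of absolute value at most $N+1$. It also contains $x_i-c$ for every $i$ and every boundary value~$c$. If $f\in F_i$ depends on~$x_i$, its \emph{root} is the affine function $\rho_f(x_1,\ldots,x_{i-1})$ obtained by solving $f=0$ for~$x_i$. Let $F_{i-1}$ consist of the members of $F_i$ that do not depend on~$x_i$ and of all differences of two roots. For $a,a'\in[0,1]^i$, write $a\sim_ia'$ if each member of $F_i$ has the same sign ($+$, $0$, or $-$) at $a$ and~$a'$. We make two observations.

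(i) \emph{A condition attached at depth $i$ has a constant truth value on each $\sim_i$-class.} Indeed, on such a class, each subformula with $s$ symbols is given by one affine function with integer coefficients of absolute value at most~$s$. This follows by induction on the subformula. Interval literals are constant on the class. For a binary connective applied to $f$ and~$g$, the case in its definition depends on the sign of $f+g-1$ or of $f-g$, and these functions belong to~$F_i$. The condition itself depends on the sign of a function $f-1\in F_i$.

(ii) For $a\in[0,1]^{i-1}$, let $C(a)$ contain those values $\rho_f(a)$, $f\in F_i$, that lie in $[0,1]$, and the midpoints between consecutive ones. \emph{If $a\sim_{i-1}a'$ and $x\in[0,1]$, then $(a,x)\sim_i(a',x')$ for some $x'\in C(a')$.} Indeed, the roots include $0$ and~$1$, and they are ordered in the same way at $a$ and~$a'$. So we can pick $x'$ in the same position relative to the roots as~$x$.

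Let $p$ have depth~$i$. Call $a\in[0,1]^i$ \emph{good for~$p$} if, read as a valuation of the branch ending in~$p$, it extends to the descendants of~$p$ so that all conditions attached to $p$ or below it hold. Then $a$ is good for $p$ iff the conditions attached to $p$ hold and, for each child~$p'$, some $(a,x)$ is good for~$p'$. By induction from the leaves, (i) and (ii) imply that goodness is constant on $\sim_i$-classes. By (ii) with $a=a'$, it therefore suffices to try $x\in C(a)$. This gives a recursive algorithm, which we run on every tree of the forest.

We have $|F_d|=N^{O(d)}$ and $|F_{i-1}|\leq|F_i|^2$. Hence each variable is visited at most $\prod_i2|F_i|=N^{2^{O(d)}}$ times. Every number that we compute is given by an arithmetic expression of size $2^{O(d)}$ in the coefficients of~$F_d$. So it has $2^{O(d)}N$ bits.
\end{proof}

Solution existence is thus in $\np$ on bounded treedepth. We will see in Theorem~\ref{thm:cf} that it is $\np$-hard on stars. When large stars are excluded as well, solutions become short.

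\begin{proposition}\label{prop:components}
If each connected component of $G(\Pb)$ has at most $c$ vertices, then $\Pb$ is $2c$-short.
\end{proposition}
\begin{proof}
The variables of $\chi$ lie in one component~$K$. Given a solution~$\tau$, let $\sigma$ keep the strongest upper and the strongest lower bound in $\tau$ for each variable of~$K$. Clearly, $\Gamma\cup\{\sigma\}$ has a model. Take any such model and replace its values outside $K$ with those of a model of $\Gamma\cup\{\tau\}$. The result is a model of $\Gamma\cup\{\tau\}$, so it satisfies~$\chi$. The value of $\chi$ has not changed. Hence $\Gamma,\sigma\models_{\Luk}\chi$.
\end{proof}

\section{Abduction in Clause Fragments}\label{sec:clauses}
\subsection{Simple Clause Fragment}
A simple clause is satisfied iff the values of its literals add up to at least~$1$. An SC theory is therefore a system of linear inequalities. Hypotheses are \emph{bounds}, i.e., inequalities in which exactly one variable has a non-zero coefficient. Helly's theorem limits the number of bounds needed for a contradiction in terms of the number of variables. The next lemma replaces the number of variables with a parameter of the graph.

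The first step of its proof is a known property of minimal infeasible systems \citep[cf.][]{vL81}. The second is a matrix version of the extraction of a tree from a hypergraph due to \citet{L70}.

\begin{lemma}\label{lem:helly}
Let $S$ be a finite system of strict or non-strict linear inequalities over $\mathbb{R}$ that is infeasible, while all its proper subsystems are feasible. Suppose that the variables with non-zero coefficients in each inequality form a clique of~$G$. Then $S$ contains at most $2^{\ch(G)}+1$ bounds.
\end{lemma}
\begin{proof}
Let the coefficient matrix of $S$ have $m$ rows and rank~$r$. We may assume that some row $i_0$ is a bound.

\emph{Step 1: any $m-1$ rows are independent.} Modulo the kernel of the matrix, the inequalities define convex subsets of~$\mathbb{R}^r$. By Helly's theorem and minimality, $m\leq r+1$. Furthermore, each row lies in the span of the others. Otherwise, we could take a solution of the other inequalities and move it, orthogonally to their rows, until the remaining inequality holds. So deleting any row leaves rank~$r$. It follows that $r=m-1$ and that any $m-1$ rows are independent.

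\emph{Step 2: a tree on the rows.} Fix a set $Y$ of $m-1$ variables whose columns are independent. These columns span all columns, so restricting the matrix to $Y$ does not change the dependencies between rows. In particular, deleting row $i_0$ from the restricted matrix leaves a non-singular one. A non-zero term of its determinant gives a bijection $\mu$ from the rows other than $i_0$ onto~$Y$ s.t.\ $\mu(i)$ occurs in row~$i$.

Draw an arc from row $j$ to row $i\notin\{i_0,j\}$ whenever $\mu(i)$ occurs in~$j$. Let $U$ be the set of rows reachable from~$i_0$, including $i_0$ itself. Every variable of $Y$ that occurs in a row of $U$ belongs to $\mu(U\setminus\{i_0\})$. So in the restricted matrix, these $|U|$ rows use only $|U|-1$ columns, and they are dependent. By Step~1, $U$ contains all rows. Fix a spanning tree of arcs directed away from~$i_0$.

For $i\neq i_0$, the variable $\mu(i)$ and the variables $\mu(i')$ for the children $i'$ of $i$ are distinct, and they all occur in row~$i$. Hence every bound other than $i_0$ is a leaf. As $i_0$ is a bound, it has exactly one child~$i_1$.

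\emph{Step 3: counting the leaves.} Walk from $i_1$ to a leaf, always choosing a child whose subtree has the most leaves. Let the walk be $i_1,\ldots,i_s$, and let $i_j$ have $k_j$ children. The number of leaves is at most
\[
\prod_{j<s}k_j\ \leq\ 2^{\sum_{j<s}(k_j-1)}.
\]
Now list $\mu(i_1)$ and then, for $j=1,\ldots,s-1$, the images under $\mu$ of the children of~$i_j$, with $\mu(i_{j+1})$ coming last. No variable is listed twice. The segment from $\mu(i_j)$ to $\mu(i_{j+1})$ consists of $k_j+1$ variables of row~$i_j$, so it is a clique. Thus the list is a simple path in~$G$, and this segment contributes $k_j-1$ short chords. Therefore $\sum_{j<s}(k_j-1)\leq\ch(G)$, and there are at most $2^{\ch(G)}$ leaves.
\end{proof}

\begin{theorem}\label{thm:scshort}
Let $\Pb$ be an SC problem and $t=\ch(G(\Pb))$. Then $\Pb$ is $k$-short for $k=2(t+2)(2^t+1)$.
\end{theorem}
\begin{proof}
A path through a clique with $s\geq2$ vertices has $s-2$ short chords. So $\chi$ has at most $t+2$ variables. We describe the failure of $\chi$ by a disjunction of at most $2(t+2)$ linear systems. If $\chi$ is a simple clause, its failure is one strict inequality in its variables. If it is an interval clause, its failure is one system of bounds. If it is a simple or interval term, it is equivalent to a conjunction of at most two bounds per variable, and we negate each of them separately.

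Let $\tau$ be a solution. To each of these systems, add the inequalities of $\Gamma$ and~$\tau$, and $0\leq p\leq1$ for all variables~$p$. The resulting systems are infeasible. Choose a minimal infeasible subsystem of each. By Lemma~\ref{lem:helly}, it uses at most $2^t+1$ literals of~$\tau$. Let $\sigma$ consist of all the literals of $\tau$ that are used. Then $\sigma$ has at most $k$ literals and $\Gamma,\sigma\models_{\Luk}\chi$. Being a subterm of~$\tau$, it is consistent with~$\Gamma$.
\end{proof}

Together with Lemma~\ref{lem:short} and Proposition~\ref{prop:upper}, this gives an algorithm with running time $N^{2^{O(t)}}$ for any class on which $\ch$ is at most $t\geq1$. On the other hand, the lift from Example~\ref{ex:lift} is already hard.

\begin{theorem}\label{thm:schard}
(Proper) solution existence is $\np$-complete for SC problems whose primal graph is a triangle chain.
\end{theorem}
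\begin{proof}
Membership is given by Proposition~\ref{prop:upper}. For hardness, take an instance of Subset Sum with positive integers $a_1,\ldots,a_n$ and target $0<K\leq\sum_ia_i$. Put $M=1+\sum_ia_i$ and
\begin{align*}
\Gamma&=\Gamma^n_{\mathsf{lift}}\cup\{u_1\leq0,\ w_n\geq\tfrac KM\}\cup\{x_i\leq\tfrac{a_i}M\mid1\leq i\leq n\},\\
\chi&=(w_n\leq\tfrac KM),\qquad\Hy=\{x_i\leq0\mid1\leq i\leq n\}.
\end{align*}
Given a term~$\tau$ over $\Hy$, let $A$ be the sum of those $a_i$ for which $x_i\leq0$ is not in~$\tau$. Under all constraints except $w_n\geq K/M$, the possible values of $w_n$ form the interval $[0,A/M]$. So $\Gamma\cup\{\tau\}$ has a model iff $A\geq K$. In this case, it entails $\chi$ iff $A=K$. Thus solutions correspond to subsets with sum~$K$. They are proper because $w_n$ does not occur in $\Hy$ and $K<M$.
\end{proof}

\subsection{Interval Clause Fragment}
Interval clauses cannot add truth values, but they can use a variable as a counter. This is enough for $\np$-hardness on paths and stars, even in the cover-free case.

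\begin{theorem}\label{thm:cf}
(Proper) solution existence is $\np$-complete for CF problems whose primal graph is a path. The same holds for stars.
\end{theorem}
\begin{proof}
Membership is given by Proposition~\ref{prop:upper}. For hardness, take a CNF with clauses $C_1,\ldots,C_m$, $m\geq1$, over $y_1,\ldots,y_k$. Let $G$ be a path or a star on $p_0,\ldots,p_k$. For $0\leq j\leq m$, put $c_j=\frac{j+1}{2m+2}$ and
\[
L^j_{i,1}=(p_i\geq\tfrac12+c_j),\qquad L^j_{i,0}=(p_i\leq\tfrac12-c_j).
\]
The side of $\frac12$ on which $p_i$ lies will give the value of~$y_i$. The distance from $\frac12$ will count the clauses checked so far. The theory $\Gamma$ consists of all implications
\begin{align}
L^j_{i,b}\odot L^0_{i',b'}&\to L^j_{i',b'}&&\text{where $p_i$ and $p_{i'}$ are adjacent in $G$,}\label{eq:spread}\\
L^{j-1}_{i,b}&\to L^j_{i,b}&&\text{where $i,j\geq1$ and $y_i=b$ makes a literal of $C_j$ true.}\label{eq:step}
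\end{align}
The hypotheses are all $L^0_{i,b}$, and the observation is $L^m_{0,1}$. The primal graph is~$G$. Every literal is false at~$\frac12$, so $\Gamma$ is cover-free. For $\beta\in\{0,1\}^{k+1}$, put $\tau_\beta=\bigodot_{i=0}^kL^0_{i,\beta_i}$.

Suppose that $\beta_1,\ldots,\beta_k$ satisfy the CNF, and put $\beta_0=1$. Then $v(p_i)=\beta_i$ is a model of $\Gamma\cup\{\tau_\beta\}$. By induction on~$j$, this set entails $L^j_{i,\beta_i}$ for all~$i$. Indeed, \eqref{eq:step} gives this for one~$i$, and \eqref{eq:spread} spreads it through the connected graph~$G$. Hence $\tau_\beta$ is a solution. It is proper since $c_0<c_m$.

Conversely, a solution $\tau$ is satisfiable, so it is a subterm of some~$\tau_\beta$. Suppose that $\beta$ falsifies~$C_j$. Give each $p_i$ the boundary value of $L^{j-1}_{i,\beta_i}$. Then $L^{j'}_{i,b}$ is true iff $b=\beta_i$ and $j'<j$. This valuation satisfies $\tau$ and~\eqref{eq:spread}. It satisfies~\eqref{eq:step} because no implication $L^{j-1}_{i,\beta_i}\to L^j_{i,\beta_i}$ is in~$\Gamma$. But it falsifies the observation, a contradiction. Hence $\beta$ satisfies the CNF.
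\end{proof}

In contrast to the full language, interval clauses need unbounded treewidth to make recognition hard.

\begin{theorem}\label{thm:ic}
For IC problems of bounded treewidth, (proper) solution recognition is in~$\Pt$. For IC problems whose primal graph is a subgraph of a grid, solution recognition is $\DP$-complete and (proper) solution existence is $\Sig$-complete.
\end{theorem}
\begin{proof}
Let $V$ contain $0$, $1$, the boundary values of the input, and the midpoints between consecutive ones among these numbers. Each point of $[0,1]$ satisfies the same literals of the input as some point of~$V$. So consistency, non-entailment, and properness are constraint satisfaction problems over~$V$. If the treewidth is at most~$w$, each constraint has at most $w+1$ variables and can be tabulated in polynomial time. For fixed~$w$, such problems are in~$\Pt$ \citep{F90}.

For grids, membership is given by Proposition~\ref{prop:upper}. For hardness, take a basic problem $\langle\Delta,q,X\rangle$ with clauses $C_1,\ldots,C_m$ over $y_1,\ldots,y_k$. We use variables $p_{i,j}$ with $1\leq i\leq k$ and $1\leq j\leq m$. Read the intervals $[0,\frac14)$, $[\frac14,\frac12)$, $[\frac12,\frac34)$, and $[\frac34,1]$ as the pairs of bits $(b_{i,j},s_{i,j})=(0,0)$, $(0,1)$, $(1,0)$, and $(1,1)$. With $s_{0,j}=0$, require that
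\begin{itemize}
\item $b_{i,j}=b_{i,j+1}$ for $j<m$;
\item $s_{i,j}=1$ iff $s_{i-1,j}=1$ or setting $y_i=b_{i,j}$ makes a literal of $C_j$ true;
\item $s_{k,j}=1$.
\end{itemize}
Each requirement concerns one variable or two neighbours in the grid. Each combination of intervals that it forbids is excluded by an interval clause with at most four literals. The resulting theory $\Gamma$ simulates $\Delta$ with $\lambda^0_{y_i}=(p_{i,1}<\frac12)$ and $\lambda^1_{y_i}=(p_{i,1}\geq\frac12)$. The solutions of $\langle\Gamma,\lambda^1_q,\Hy_X\rangle$ thus correspond to those of the basic problem. They are proper because $q\notin X$. It remains to apply Proposition~\ref{prop:basic}.
\end{proof}

\subsection{The Classification}
We can now put the cases together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $\Gc$ omits a path and a star. By Lemma~\ref{lem:graphs}, its components and its treedepth are bounded. Theorem~\ref{thm:treedepth}, Proposition~\ref{prop:components}, and Lemma~\ref{lem:short} make all the tasks polynomial. This settles the last column for the full language, IC, and CF.

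\emph{Full language.} If $\Gc$ contains all paths, apply Theorem~\ref{thm:path} and Proposition~\ref{prop:upper}. Otherwise, recognition is in $\Pt$ by Lemma~\ref{lem:graphs} and Theorem~\ref{thm:treedepth}, so existence is in~$\np$. If $\Gc$ contains all stars, existence is $\np$-hard by Theorem~\ref{thm:cf}.

\emph{CF.} The upper bounds are in Proposition~\ref{prop:upper}, and hardness is Theorem~\ref{thm:cf}. So far, we have only used closure under subgraphs.

\emph{IC.} If $\Gc$ contains all grids, apply Theorem~\ref{thm:ic} and Proposition~\ref{prop:upper}. Otherwise, $\Gc$ has bounded treewidth. Then recognition is in $\Pt$ by Theorem~\ref{thm:ic}, and existence is in~$\np$. Hardness on paths and stars follows from Theorem~\ref{thm:cf}, as CF problems are IC problems.

\emph{SC.} Recognition is in $\Pt$ and existence is in $\np$ by Proposition~\ref{prop:upper}. If $\Gc$ contains all triangle chains, apply Theorem~\ref{thm:schard}. Otherwise, $\ch$ is bounded on $\Gc$ by Lemma~\ref{lem:graphs}, and we use Theorem~\ref{thm:scshort} and Lemma~\ref{lem:short}.
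\end{proof}

A hypothesis is \emph{relevant} if it occurs in some solution and \emph{necessary} if it occurs in all solutions.

\begin{corollary}
Table~\ref{tab:main} also gives the complexity of deciding that a hypothesis is relevant, and of deciding that it is not necessary.
\end{corollary}
\begin{proof}
For membership in $\Sig$ or $\np$, guess a solution and recognise it. For the last column, note that $\lambda$ is relevant iff $\langle\Gamma\cup\{\lambda\},\chi,\Hy\rangle$ has a solution. It is not necessary iff $\langle\Gamma,\chi,\Hy\setminus\{\lambda\}\rangle$ has one. These changes add no edges and keep SC problems in SC, while the algorithm for bounded components works for the full language. For hardness, add the valid hypothesis $p\geq0$ for a variable $p$ of~$\Pb$. It is relevant iff $\Pb$ has a solution iff it is not necessary.
\end{proof}

\section{Sharpness of the Bounds}\label{sec:sharp}
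\subsection{Exponents}
The algorithms from Theorems~\ref{thm:treedepth} and~\ref{thm:scshort} have exponents that are exponential in the graph parameter. To see that this is needed, we use trees of triangles. The graph $D_h$ has a vertex $s_w$ for each binary word $w$ of length at most~$h$, and a triangle $\{s_w,s_{w0},s_{w1}\}$ whenever $|w|<h$. We write $\epsilon$ for the empty word and call words of length $h$ \emph{leaves}. Put
\[
\Theta_h=\{\neg s_w\oplus s_{w0}\oplus s_{w1}\mid|w|<h\}.
\]
The treedepth of $D_h$ is at most $2h+1$: delete $s_\epsilon$, and then repeatedly delete the two top vertices of each component. The triangles of $D_h$ are its $2$-connected blocks, and a simple path uses edges of at most $2h-1$ of them. Hence $\ch(D_h)<2h$.

Consider $\Theta_h$ with the observation $s_\epsilon\leq0$ and the hypotheses $s_w\leq0$ for all leaves~$w$. The term with all $2^h$ hypotheses is a solution. No hypothesis can be omitted: give value $1$ to its leaf and all prefixes of that leaf, and $0$ to the other words. So the exponential bound in Theorem~\ref{thm:scshort} cannot be avoided.

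The same holds for the running times under the Exponential Time Hypothesis (ETH), which says that for some $\varepsilon>0$, 3-SAT with $n$ variables cannot be decided in time $O(2^{\varepsilon n})$. We split the input into groups, as in the lower bound for $k$-SUM by \citet{PW10}.

\begin{theorem}\label{thm:eth}
Assume ETH. There is $\delta>0$ s.t.\ for every $h\geq1$, neither of the following tasks can be solved in time $O(N^{\delta2^h})$ for problems with primal graph~$D_h$: solution existence for SC problems, and solution recognition in the full language.
\end{theorem}
\begin{proof}
By the sparsification lemma \citep{IPZ01}, ETH also excludes algorithms for 3-SAT that are subexponential in the number of clauses. The usual reduction to Subset Sum produces linearly many items. So for some $\delta>0$, Subset Sum with $n$ positive items cannot be solved in time $2^{\delta n}$ times a polynomial in the input size.

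Take an instance, with $K$ and $M$ as in Theorem~\ref{thm:schard}. Split the items into $2^h$ groups of size at most $\lceil n/2^h\rceil$, one for each leaf~$w$. Let $A_w$ be the set of subset sums of group~$w$. The instance is positive iff $\sum_wc_w=K$ for some $c_w\in A_w$.

For existence, add to $\Theta_h$ the literals $s_\epsilon\geq K/M$ and $s_w\leq(\max A_w)/M$ for all leaves~$w$. The hypotheses are $s_w\leq c/M$ for $c\in A_w$, and the observation is $s_\epsilon\leq K/M$. Together with the theory, a term imposes a strongest upper bound $c_w/M$ on each leaf, and every choice of $c_w\in A_w$ arises in this way. As in Theorem~\ref{thm:schard}, the term is a solution iff $\sum_wc_w=K$.

For recognition, let the theory contain $s_w\leftrightarrow(s_{w0}\oplus s_{w1})$ for $|w|<h$. For each leaf~$w$, add $\bigoplus_{c\in A_w}((s_w\geq c/M)\odot(s_w\leq c/M))$. The values of $s_\epsilon$ in models are exactly the subset sums divided by~$M$. So the empty term explains $(s_\epsilon<K/M)\oplus(s_\epsilon>K/M)$ iff the instance is negative.

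For fixed~$h$, both problems can be written down in time $2^{n/2^h}$ times a polynomial. If $\delta2^h\geq1$, an algorithm with running time $O(N^{\delta2^h})$ thus contradicts the choice of~$\delta$. If $\delta2^h<1$, such an algorithm does not have time to read its input.
\end{proof}

\subsection{Boundary Values}
Theorem~\ref{thm:path} uses a fixed set of boundary values, whereas Theorems~\ref{thm:schard} and~\ref{thm:cf} do not. We finish by showing that this difference is essential unless $\Pt=\np$.

\begin{lemma}\label{lem:round}
Let $D$ be a positive even integer. There is a map $r:[0,1]\to[0,1]$ with $2D+1$ values s.t.\ for every valuation~$v$, the valuation $r\circ v$ satisfies all simple clauses satisfied by~$v$, and agrees with $v$ on all interval literals whose boundary values are multiples of~$1/D$.
\end{lemma}
\begin{proof}
Call $x$ \emph{exact} if it is a multiple of $1/D$. Put $\bar x=\lceil Dx\rceil/D$ and $\gamma=D/(D+1)$. Let $r(x)=x$ for exact~$x$. For inexact~$x$, let $r(x)=\gamma\bar x$ if $x<\frac12$, and $r(x)=1-r(1-x)$ if $x>\frac12$. For inexact $x<\frac12$, we have $0<\bar x-\gamma\bar x<1/D$. So $r$ sends each open interval between consecutive exact numbers to one of its own points. This proves the claim about interval literals.

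Since $r(1-x)=1-r(x)$, it remains to show that $\sum_ix_i\geq1$ implies $\sum_ir(x_i)\geq1$. This is clear if two summands exceed~$\frac12$. Otherwise, let $I=\{i\mid x_i\leq\frac12\}$. Put $y=1-x_j$ if there is $j\notin I$, and $y=1$ if there is none. We know that $\sum_{i\in I}x_i\geq y$, and we need $\sum_{i\in I}r(x_i)\geq r(y)$. Note that $r(x_i)\geq\gamma\bar x_i$ for $i\in I$.

If $y$ is inexact, then $y<\frac12$ and $\gamma\sum_{i\in I}\bar x_i\geq\gamma\bar y=r(y)$. If $y$ and all $x_i$ with $i\in I$ are exact, $r$ changes nothing. In the remaining case, $y$ is exact and $\sum_{i\in I}\bar x_i\geq y+1/D$. Then $\gamma\sum_{i\in I}\bar x_i\geq(Dy+1)/(D+1)\geq y=r(y)$.
\end{proof}

\begin{theorem}\label{thm:resolution}
Fix $D$ and~$w$. Consider problems of treewidth at most $w$ whose theory consists of simple clauses, interval clauses, and interval terms, whose observation is an interval term, and whose boundary values are multiples of~$1/D$. For these problems, (proper) solution existence is in~$\Pt$.
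\end{theorem}
\begin{proof}
We may assume that $D$ is even. By Lemma~\ref{lem:round}, consistency, entailment, and properness do not change if valuations are restricted to the range $V$ of~$r$. We can now argue as \citet{GPW10} do in the classical case. Each formula has at most $w+1$ variables, so it defines one of finitely many relations on~$V$. Each hypothesis has one of finitely many shapes~$\lozenge c$. Thus the problem is a relational structure over a fixed signature, whose elements are the variables and whose treewidth is at most~$w$. Valuations into $V$ and terms over $\Hy$ are given by fixed numbers of sets of variables. So the existence of a (proper) solution is expressed by a fixed monadic second-order sentence. Such sentences can be evaluated in polynomial time on structures of bounded treewidth \citep{C90}.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}
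We determined how far the bounds of \citet{IK25} for solution recognition and existence can be lowered by confining the primal graph to a minor-closed class (Table~\ref{tab:main}). Under such restrictions, the comparison with classical logic changes. On paths, classical solution existence is polynomial, while its Łukasiewicz counterpart is $\Sig$-complete for a single iterated formula. Each clause fragment, too, is $\np$-hard on a family of treewidth at most~$2$.

Our results also bear on the suggestion of \citet{IK25} to compute a sufficient finite set of values from the theory. For clausal theories, Lemma~\ref{lem:round} provides a set of truth values that depends only on the common denominator of the boundary values. For the full language, suppose that one could compute in polynomial time a list of rational values for each variable s.t.\ restricting valuations to these lists does not change whether a solution exists. Recognition on paths under this restriction is polynomial, so solution existence on paths would be in~$\np$. By Theorem~\ref{thm:path}, this would give $\np=\Sig$.

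We leave three questions open. First, we counted the observation as one formula, so it has boundedly many variables in our polynomial cases. The lower bounds in Table~\ref{tab:main} use one-variable observations and do not depend on this choice. Theorem~\ref{thm:scshort} does depend on it, and the border for simple clauses may move if long terms are allowed as observations without adding edges. Second, we do not classify the SC and IC fragments over classes that are only closed under subgraphs. Third, we did not try to make $\varphi$ short. It would be interesting to know exactly which two-variable formulas make abduction on paths hard.

\begin{thebibliography}{99}

\bibitem[Akiyama et~al.(2008)]{AFS08}
Akiyama, S.; Frougny, C.; and Sakarovitch, J. 2008.
Powers of rationals modulo 1 and rational base number systems.
\emph{Israel Journal of Mathematics} 168:53--91.

\bibitem[Bazille et~al.(2018)]{BBGP18}
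Bazille, H.; Bournez, O.; Gomaa, W.; and Pouly, A. 2018.
On the complexity of bounded time and precision reachability for piecewise affine systems.
\emph{Theoretical Computer Science} 735:132--146. arXiv:1601.05353.

\bibitem[Bria\'nski et~al.(2025)]{B25}
Bria\'nski, M.; Lassota, A.; Pek\'arkov\'a, K.; Pilipczuk, M.; and Reuter, J. 2025.
On integer programs that look like paths. arXiv:2510.22430.

\bibitem[Courcelle(1990)]{C90}
Courcelle, B. 1990.
The monadic second-order logic of graphs. I. Recognizable sets of finite graphs.
\emph{Information and Computation} 85(1):12--75.

\bibitem[Eiter and Gottlob(1995)]{EG95}
Eiter, T., and Gottlob, G. 1995.
The complexity of logic-based abduction.
\emph{Journal of the ACM} 42(1):3--42.

\bibitem[Ferrante and Rackoff(1975)]{FR75}
Ferrante, J., and Rackoff, C. 1975.
A decision procedure for the first order theory of real addition with order.
\emph{SIAM Journal on Computing} 4(1):69--76.

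\bibitem[Flaminio et~al.(2026)]{FIK26}
Flaminio, T.; Inoue, K.; and Kozhemiachenko, D. 2026.
Probabilistic abduction in a fuzzy logic framework. arXiv:2604.22064.

\bibitem[Freuder(1990)]{F90}
Freuder, E. 1990.
Complexity of $k$-tree structured constraint satisfaction problems.
In \emph{Proceedings of AAAI-90}, 4--9.

\bibitem[Ganian and Ordyniak(2018)]{GO18}
Ganian, R., and Ordyniak, S. 2018.
The complexity landscape of decompositional parameters for ILP.
\emph{Artificial Intelligence} 257:61--71.

\bibitem[Gottlob et~al.(2010)]{GPW10}
Gottlob, G.; Pichler, R.; and Wei, F. 2010.
Bounded treewidth as a key to tractability of knowledge representation and reasoning.
\emph{Artificial Intelligence} 174(1):105--132.

\bibitem[Impagliazzo et~al.(2001)]{IPZ01}
Impagliazzo, R.; Paturi, R.; and Zane, F. 2001.
Which problems have strongly exponential complexity?
\emph{Journal of Computer and System Sciences} 63(4):512--530.

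\bibitem[Inoue and Kozhemiachenko(2025)]{IK25}
Inoue, K., and Kozhemiachenko, D. 2025.
Complexity of abduction in Łukasiewicz logic. arXiv:2507.13847.

\bibitem[Lov\'asz(1970)]{L70}
Lov\'asz, L. 1970.
A generalization of K\H{o}nig's theorem.
\emph{Acta Mathematica Academiae Scientiarum Hungaricae} 21:443--446.

\bibitem[McNaughton(1951)]{M51}
McNaughton, R. 1951.
A theorem about infinite-valued sentential logic.
\emph{The Journal of Symbolic Logic} 16(1):1--13.

\bibitem[P\u{a}tra\c{s}cu and Williams(2010)]{PW10}
P\u{a}tra\c{s}cu, M., and Williams, R. 2010.
On the possibility of faster SAT algorithms.
In \emph{Proceedings of SODA 2010}, 1065--1075.

\bibitem[Robertson and Seymour(1986)]{RS86}
Robertson, N., and Seymour, P. 1986.
Graph minors. V. Excluding a planar graph.
\emph{Journal of Combinatorial Theory, Series B} 41(1):92--114.

\bibitem[van Loon(1981)]{vL81}
van Loon, J. 1981.
Irreducibly inconsistent systems of linear inequalities.
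\emph{European Journal of Operational Research} 8(3):283--288.

\bibitem[Vojt\'a\v{s}(1999)]{V99}
Vojt\'a\v{s}, P. 1999.
Fuzzy logic abduction.
In \emph{Proceedings of the EUSFLAT-ESTYLF Joint Conference}, 319--322.

\bibitem[Yamada and Mukaidono(1995)]{YM95}
Yamada, K., and Mukaidono, M. 1995.
Fuzzy abduction based on Łukasiewicz infinite-valued logic and its approximate solutions.
In \emph{Proceedings of the 1995 IEEE International Conference on Fuzzy Systems}, volume~1, 343--350.

\end{thebibliography}
\end{document}
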